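# The matrix-exponentiated gradient method tunes its own learning rate: optimal online tracking of quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-exponentiated gradient (MEG) method keeps a running estimate of a quantum state. Under shot noise it has been thought to need a decreasing learning rate, which conflicts with following a state that drifts. We show that for pure states there is no conflict. With any constant learning rate, and even one shot per step, the unmodified method converges to a fixed pure state and tracks a moving one at the minimax rate. In each dimension this holds for all speeds and all Hölder exponents at once, and on every sufficiently long time window. Errors are averaged over time, and impurity of the source costs only an additive term. No predetermined schedule gives projected gradient descent this property. We also isolate the mechanism in an estimator with $O(d)$ time per update in dimension $d$. For a state diffusing slowly at an unknown rate $\kappa$, its infidelity is asymptotically $d\sqrt\kappa$. This is optimal, including the constant, among all adaptive two-outcome strategies.

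## I. Introduction

Quantum devices do not stay calibrated. Control fields drift, and the state that a source prepares changes while it is being measured. A useful characterization procedure should therefore report the present state at all times. It must decide how much of the past to remember, and the right amount depends on a drift that is not known in advance.

Youssry, Ferrie and Tomamichel [YFT19] proposed the MEG rule of [TRW05] as an online estimator, partly with changing states in mind. For a fixed state and noisy data, they argued that a constant learning rate cannot converge, and they proved convergence with a decreasing one. They also found a natural learning rate, roughly proportional to the current error, but set it aside because it depends on the unknown state. A later experiment [RYTR22] tracked nearly pure photonic qutrits using one constant learning rate for both stationary and evolving states. No guarantee was given for this choice.

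We prove that on pure states MEG adjusts itself to the drift. Our contributions are the following.

- We prove an oracle inequality for MEG with an arbitrary constant learning rate. It holds on every time window, for sources that may react to past outcomes (Theorem 1).
- For a fixed state, constant-rate MEG converges in time average if and only if the state is pure (Theorem 2).
- For moving pure states, it attains the minimax dependence on speed and smoothness, without knowing either and with no logarithmic loss (Theorems 3 and 4).
- For a slowly diffusing pure state, we determine the optimal error of two-outcome measurements up to a factor $\sqrt{1+1/d}$. The upper bound uses random Pauli measurements and $O(d)$ operations per step (Theorems 5 and 6).

*Related work.* Granade, Combes and Cory [GCC16] track states numerically with particle filters. Chen et al. [CHL+24] prove dynamic regret bounds for changing states. Since the best learning rate depends on the unknown path length, they run logarithmically many learners and combine them. Aggregation over step sizes is also used in recent work on stochastic tracking [Kho26], and adaptive restarts are used in [BW19]. Our rate exponents are the classical ones of nonparametric regression. What is new is that a single recursion, containing no adaptive component, attains all of them.

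Flammarion and Bach [FB17], building on [PJ92], show that the averaged iterate of constant-step dual averaging converges for least squares. Infidelity to a fixed pure state is linear in the estimate, so for small learning rates the positive half of Theorem 2 can also be deduced from their work. Our bound (7) on the dual iterate follows their approach. Their result does not cover moving targets. Growth of a parameter norm is known to lower the effective learning rate in scale-invariant models [ALL19]. Tracking also requires the effective rate to rise again.

Our linear-time estimator is Oja's rule [Oja82] with a new step-size recursion. Adaptive step sizes for tracking have been studied asymptotically, for example in [KY95]. The lower bounds use standard tools: the van Trees inequality [GL95], a Fisher information bound in the style of [GM00], a posterior Cramér–Rao recursion [TMN98], and the decay of Fisher information under heat flow [Vil00, BGL14].

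## II. Summary of main results

At step $t$ a random Pauli operator $X_t$ is measured on $N$ copies of the current state $\rho_t$, giving the average outcome $\hat y_t$. We study the rule of [YFT19], started at $\hat\rho_1=I/d$, with a learning rate $\eta>0$ that never changes.

> **Algorithm 1 (MEG with constant learning rate).**
>
> 1. $\Delta_t\leftarrow 2\eta\,(\hat y_t-\operatorname{tr}(\hat\rho_tX_t))\,X_t$.
> 2. $\hat\rho_{t+1}\leftarrow \exp(\log\hat\rho_t+\Delta_t)/\operatorname{tr}\exp(\log\hat\rho_t+\Delta_t)$.

The parameters enter our bounds through
$$K=\frac{d^3}{N}+2d^2+\frac{d^2\log d}{\eta}.$$
Suppose the states are pure and
$$\mathbb E\{1-\operatorname{tr}(\rho_s\rho_t)\}\le v^2|t-s|^{2\beta},\qquad 0\le v\le1,\quad 0<\beta\le1. \tag{1}$$
Hamiltonian evolution has $\beta=1$, and diffusion has $\beta=1/2$. We show that
$$\frac1T\sum_{t=1}^T\mathbb E\{1-\operatorname{tr}(\rho_t\hat\rho_t)\}\le C\Big(\mathcal R(K)+\sqrt{K/T}\Big),\qquad \mathcal R(x):=x^{\frac{2\beta}{2\beta+1}}\,v^{\frac{2}{2\beta+1}}.$$
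For slow drift, every two-outcome strategy has worst-case error at least $c\,\mathcal R(d^2/N)$, even if it knows $v$ and $\beta$. So for fixed $d$, $N$ and $\eta$, the long-run error of MEG is within a constant factor of the optimum, uniformly in the drift.

The following informal picture explains the result. For a qubit, write $\hat\rho\propto\exp(\vec g\cdot\vec\sigma)$. When $\vec g$ is long, the estimate is almost pure, and an update turns it through an angle of order $\eta/|\vec g|$. This ratio is the effective learning rate. Shot noise increases $|\vec g|^2$ at a steady rate, while misalignment decreases it at a rate proportional to $|\vec g|$ times the infidelity. At balance, the effective learning rate is proportional to the current error. This is the state-dependent rule that [YFT19] considered impractical.

The two bounds above differ by a power of $d$. For diffusion we remove this gap by storing only a unit vector $\phi_t$ and a number $\lambda_t$, which plays the role of $|\vec g|$. Here $N=1$, and $\delta$ is a small constant that does not depend on the problem.

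> **Algorithm 2 (rank-one tracker).** Start from any unit vector $\phi_1$ and $\lambda_1=\delta^{-5}$.
>
> 1. $S_t\leftarrow\hat y_tX_t$ and $s_t\leftarrow\langle\phi_t|S_t|\phi_t\rangle$.
> 2. $\phi_{t+1}\leftarrow(I+S_t/\lambda_t)\phi_t$, normalized.
> 3. $\lambda_{t+1}\leftarrow\max\Big\{\delta^{-5},\ \lambda_t+\delta\Big(s_t+\dfrac{d/\lambda_t-1}{d+1}\Big)\Big\}$.

A Pauli operator acts on a vector in $O(d)$ operations, so each update takes $O(d)$ time and memory. If the state diffuses slowly, losing fidelity $\kappa$ per step, the long-run infidelity is at most $(1+C\delta)(d-1)\sqrt{(1+1/d)\kappa}$. To leading order, no two-outcome strategy does better than $(d-1)\sqrt\kappa$.

## III. Preliminaries

### A. Problem statement

The dimension $d\ge2$ is a power of two. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $C,c$ denote positive universal constants.

Let $\mathcal F_t$ contain everything that precedes the $t$-th measurement, including $\rho_t$ and $\hat\rho_t$. Write $\mathbb E_t$ for the expectation given $\mathcal F_t$. A sequence is *adapted* if its $t$-th term is $\mathcal F_t$-measurable. The operator $X_t$ is uniform on the $d^2-1$ non-identity Pauli operators and independent of $\mathcal F_t$. The outcome $\hat y_t$ is the average of $N$ independent signs with mean $\operatorname{tr}(\rho_tX_t)$. Since the Pauli operators form an orthogonal basis,
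$$\mathbb E\{\operatorname{tr}(HX)X\}=\frac{dH-\operatorname{tr}(H)I}{d^2-1},\qquad \mathbb E\{XHX\}=\frac{d\operatorname{tr}(H)I-H}{d^2-1}. \tag{2}$$

For a time window $t_0<t\le t_0+T$ we write
$$\operatorname{Av}\{Z_t\}=\frac1T\sum_{t=t_0+1}^{t_0+T}\mathbb E\{Z_t\}.$$
When no window is mentioned, $t_0=0$.

The fidelity $F(\rho,\omega)=(\operatorname{tr}|\sqrt\rho\sqrt\omega|)^2$ is at least $\operatorname{tr}(\rho\omega)$, with equality if one state is pure. Pure states $P,P'$ at Fubini–Study angle $\vartheta$ satisfy $1-\operatorname{tr}(PP')=\sin^2\vartheta=\frac12\|P-P'\|_F^2$. For pure $P$ and any states $\rho,\omega$,
$$\|\omega-P\|_F^2\le2(1-\operatorname{tr}\omega P),\qquad 1-\operatorname{tr}\rho\omega\le2(1-\operatorname{tr}\rho P)+2(1-\operatorname{tr}\omega P). \tag{3}$$
The second inequality follows from the triangle inequality when $\rho,\omega$ are pure, and then in general by linearity.

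Our lower bounds apply to every *two-outcome strategy*. Such a strategy measures each copy with an arbitrary two-outcome POVM, chosen adaptively, and outputs any state computed from the data.

### B. The dual form of the MEG rule

Algorithm 1 is equivalent to
$$G_1=0,\qquad G_{t+1}=G_t+\Delta_t,\qquad \hat\rho_t=e^{G_t}/\operatorname{tr}e^{G_t}. \tag{4}$$
Every $G_t$ is traceless. We put $\gamma=2\eta d/(d^2-1)$.

## IV. Tracking analysis

We first prove the oracle inequality. We then apply it to fixed and drifting states, and finally treat diffusion. Appendix A collects standard facts, and Appendix B contains the longer proofs.

### A. General bounds for the MEG rule

We begin with the moments of the update.

**Lemma 1.** *For all $t$,*
$$\mathbb E_t\{\Delta_t\}=\gamma(\rho_t-\hat\rho_t),\qquad \mathbb E_t\{\|\Delta_t\|_F^2\}=d\,\mathbb E_t\{\|\Delta_t\|^2\}\le\gamma^2K, \tag{5}$$
$$\lambda_{\max}(G_t)-\operatorname{tr}(\hat\rho_tG_t)\le\log d\le\frac{\gamma K}{2d}, \tag{6}$$
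$$\mathbb E\{\|G_{t+1}\|_F^2\}\le2\gamma^2Kt. \tag{7}$$

*Proof.* The mean follows from (2). Also by (2),
$$\mathbb E_t\{(\hat y_t-\operatorname{tr}\hat\rho_tX_t)^2\}\le\frac1N+\frac{d\,\|\rho_t-\hat\rho_t\|_F^2}{d^2-1}\le\frac1N+\frac{2d}{d^2-1}.$$
Multiplying by $4\eta^2d=\gamma^2(d^2-1)^2/d$ gives (5).

Since $\lambda_{\max}(G_t)\le\log\operatorname{tr}e^{G_t}$, the left side of (6) is at most the entropy of $\hat\rho_t$, and hence at most $\log d$. The last inequality in (6) follows from $\gamma\ge2\eta/d$.

Finally, (6) gives $\operatorname{tr}(G_t(\rho_t-\hat\rho_t))\le\gamma K/(2d)$. So by (5), $\|G_t\|_F^2$ grows by at most $2\gamma^2K$ per step in expectation. ∎

The usual analysis follows the relative entropy between $\rho_t$ and $\hat\rho_t$. We instead examine $G_t$ on a coarser scale. Fix a number $\Lambda>0$, which is used only in the analysis and represents the memory time of a well-tuned estimator. Define
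$$B_t=\frac{G_t}{\gamma\Lambda},\qquad A_t=\lambda_{\max}(B_t)I-B_t,\qquad M_t=I-e^{-A_t}.$$
Then $0\le M_t\le I$ and $M_t\le A_t$. With $Y_t=B_{t+1}-B_t$, Lemma 1 gives
$$\mathbb E_t\{Y_t\}=\frac{\rho_t-\hat\rho_t}{\Lambda},\qquad\mathbb E_t\{\|Y_t\|^2\}\le\frac{K}{d\Lambda^2},\qquad\operatorname{tr}(\hat\rho_tA_t)\le\frac{K}{2d\Lambda}. \tag{8}$$

The next lemma says that the true state has little weight far below the top of the spectrum of $G_t$, however it moves.

**Lemma 2.** *Let $a_t=\operatorname{tr}(\rho_tM_t)$. On every window,*
$$\operatorname{Av}\{a_t\}\le\frac K\Lambda+\frac{d\sqrt{2Kt_0}}{T}.$$

*Proof.* Let $\Phi(B)=\log(\operatorname{tr}e^B/d)$. For traceless $B$ we have $0\le\Phi(B)\le\|B\|_F$. By Lemma 5 in Appendix A, the gradient of $\Phi$ at $B_t$ is $(I-M_t)/Z_t$, where $Z_t=\operatorname{tr}e^{-A_t}\in[1,d]$. Its second derivative in any direction $Y$ is at most $\|Y\|^2$. Hence (8) gives
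$$\mathbb E_t\{\Phi(B_{t+1})\}-\Phi(B_t)\le\frac{\operatorname{tr}(\hat\rho_tM_t)-a_t}{Z_t\Lambda}+\frac{K}{2d\Lambda^2}\le-\frac{a_t}{d\Lambda}+\frac{K}{d\Lambda^2}.$$
Sum over the window, and use $\mathbb E\{\Phi(B_{t_0+1})\}\le\sqrt{2Kt_0}/\Lambda$, which follows from (7). ∎

It remains to control errors near the top of the spectrum. For a projector $P$ of rank $r$, define
$$U(B,P)=\frac{\operatorname{tr}(Pe^{B})}{(\operatorname{tr}e^{dB})^{1/d}}\in[0,r].$$
Then $U(B_t,P)=z_t\operatorname{tr}(Pe^{-A_t})$, where $z_t=(\operatorname{tr}e^{-dA_t})^{-1/d}\in[d^{-1/d},1]\subset[\frac23,1]$. Given an adapted sequence $P_t$ of rank-$r$ projectors, put
$$\ell_t=1-\operatorname{tr}(P_t\hat\rho_t),\qquad b_t=1-\operatorname{tr}(P_t\rho_t),\qquad p_t=\operatorname{tr}(P_tM_t).$$
The key fact is that the error $\ell_t$ pushes this bounded potential upward.

**Lemma 3.** *For all $t$,*
$$\Lambda\,\mathbb E_t\{U(B_{t+1},P_t)-U(B_t,P_t)\}\ge\tfrac23\ell_t-b_t-p_t-2a_t-\frac{2rK}{\Lambda}.$$

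*Proof.* Drop the index $t$. By Lemma 5, the derivative of $U(\cdot,P)$ at $B$ in direction $Y$ is
$$DU[Y]=z\,\mathcal I(Y)-U\operatorname{tr}(\tau Y),$$
where
$$\mathcal I(Y)=\int_0^1\operatorname{tr}(Pe^{-sA}Ye^{-(1-s)A})\,ds,\qquad\tau=\frac{e^{-dA}}{\operatorname{tr}e^{-dA}}.$$

The estimate commutes with $A$, so $\mathcal I(\hat\rho)=\operatorname{tr}(P\hat\rho e^{-A})\le1-\ell$.

For the true state, write $e^{-sA}=I-E_s$, so that $0\le E_s^2\le E_s\le M$. The integrand of $\mathcal I(\rho)$ is
$$\operatorname{tr}(P\rho)-\operatorname{tr}(PE_s\rho)-\operatorname{tr}(P\rho E_{1-s})+\operatorname{tr}(PE_s\rho E_{1-s}).$$
By Cauchy–Schwarz and $\rho^2\le\rho$,
$$|\operatorname{tr}(PE_s\rho)|\le\|PE_s^{1/2}\|_F\,\|E_s^{1/2}\rho\|_F\le\sqrt{pa}.$$
The third term obeys the same bound. The fourth has modulus at most $\|E_s\rho^{1/2}\|_F\|\rho^{1/2}E_{1-s}\|_F\le a$. Therefore $\mathcal I(\rho)\ge1-b-p-2a$.

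Since $\operatorname{tr}e^{-dA}\ge1$, we also have
$$\operatorname{tr}(\tau(\rho-\hat\rho))\le1-\operatorname{tr}(\hat\rho e^{-dA})\le d\operatorname{tr}(\hat\rho A)\le\frac K{2\Lambda}.$$
Together these bounds give
$$\Lambda\,\mathbb E_t\{DU[Y_t]\}=DU[\rho-\hat\rho]\ge\tfrac23\ell-b-p-2a-\frac{rK}{2\Lambda}.$$

For the Taylor remainder, write $U(B+xY,P)=\operatorname{tr}(Pe^{H(x)})$ with
$$H(x)=B+xY-\tfrac1d\log\operatorname{tr}\big(e^{d(B+xY)}\big)\,I\le0.$$
Lemma 5 gives $\|H'\|\le2\|Y\|$ and $\|H''\|\le d\|Y\|^2$. By the same lemma, the second derivative of $U$ in $x$ is at most $r(4+d)\|Y\|^2$ in modulus, for every $x$. By (8), the expected remainder is at most $r(4+d)K/(2d\Lambda^2)\le3rK/(2\Lambda^2)$ in modulus. ∎

Next we bound the cost of moving the projector.

**Lemma 4.** *For all $t$,*
$$\Lambda\,\big(U(B_t,P_t)-U(B_t,P_{t-1})\big)\ge-p_t-\Lambda^2\|P_t-P_{t-1}\|_F^2.$$

*Proof.* The ranks agree, so the difference of potentials equals
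$$z_t\big(\|M_t^{1/2}P_{t-1}\|_F^2-\|M_t^{1/2}P_t\|_F^2\big).$$
Expanding the first square around $P_t$ shows that this is at least $-2\sqrt{p_t}\,\|P_t-P_{t-1}\|_F$. Multiply by $\Lambda$ and use $2xy\le x^2+y^2$. ∎

We can now prove the main theorem.

**Theorem 1 (oracle inequality).** *Let $\eta>0$ and $N\ge1$, and let $\rho_t$ be any adapted sequence of states. For every window, every adapted sequence of pure states $P_t$ on it, and every $\Lambda>0$, Algorithm 1 satisfies*
$$\operatorname{Av}\{1-\operatorname{tr}P_t\hat\rho_t\}\le13\left[\frac K\Lambda+\operatorname{Av}\{1-\operatorname{tr}P_t\rho_t\}+\Lambda^2\operatorname{Av}\{\|P_t-P_{t-1}\|_F^2\}+\frac{\Lambda+d\sqrt{Kt_0}}{T}\right],$$
*where $P_{t_0}:=P_{t_0+1}$. If instead the $P_t$ are rank-$r$ projectors with $P_t\rho_tP_t\ge\mu P_t$ for some $\mu>0$, the same bound holds with $13/\mu$ in place of $13$.*

*Proof.* Add Lemmas 3 and 4 and average over the window. The potential telescopes and lies in $[0,r]$, so
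$$\tfrac23\operatorname{Av}\{\ell_t\}\le\frac{r\Lambda}T+\frac{2rK}\Lambda+\operatorname{Av}\{b_t+2p_t+2a_t\}+\Lambda^2\operatorname{Av}\{\|P_t-P_{t-1}\|_F^2\}. \tag{9}$$
To bound $p_t$, note that
$$\sqrt{\operatorname{tr}(P\rho PM)}=\|M^{1/2}P\rho^{1/2}\|_F\le\|M^{1/2}\rho^{1/2}\|_F+\|(I-P)\rho^{1/2}\|_F=\sqrt a+\sqrt b.$$
In rank one, $P\rho P=(1-b)P$ and $p\le1$. Hence $p\le2a+3b$, and $b+2p+2a\le7b+6a$.

In the second case, $p\le2(a+b)/\mu$ and $r\le1/\mu$, so $b+2p+2a\le(5b+6a)/\mu$.

Substituting into (9) and applying Lemma 2 proves both claims. ∎

The term $K/\Lambda$ acts as the variance of an estimator with memory $\Lambda$, and the next two terms act as its squared bias. Algorithm 1 does not depend on $\Lambda$, so we may optimize $\Lambda$ separately on each window.

The measurement scheme entered only through the estimates of Lemma 1 and the tracelessness of $G_t$. The theorem therefore also holds, with a different $K$, for the update based on mutually unbiased bases in [RYTR22] under shot noise. Its increments are bounded and traceless, with mean $2\eta(\rho_t-\hat\rho_t)/(d+1)$.

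### B. Convergence analysis for a fixed state

The argument against constant learning rates in [YFT19] is that noise moves the estimate even when it is correct. This argument is valid precisely for mixed states.

**Theorem 2.** *Let $\rho_t=\rho$ for all $t$, and fix $\eta>0$ and $N\ge1$.*

1. *If $\rho$ is pure, then $\operatorname{Av}\{1-F(\rho,\hat\rho_t)\}\le26\sqrt{K/T}$. Consequently, for $t$ uniform in $\{1,\dots,T\}$ and every $\alpha\in(0,\frac14)$, we have $\Pr\{\|\hat\rho_t-\rho\|_F<t^{-\alpha}\}\to1$ as $T\to\infty$.*
2. *If $\rho$ is not pure, then $\liminf_{T\to\infty}\operatorname{Av}\{\|\hat\rho_t-\rho\|_F^2\}>0$.*

*Proof.* For the first part, apply Theorem 1 with $P_t=\rho$ and $\Lambda=\sqrt{KT}$. By (3) and Markov's inequality, the failure probability is at most $52\,T^{2\alpha}\sqrt{K/T}$.

For the second part, choose a Pauli operator $X$ whose compression to the support of $\rho$ is not a scalar. One exists because the Pauli operators and $I$ span all matrices. Then $y=\operatorname{tr}(\rho X)\in(-1,1)$, and $\operatorname{Var}_\rho(X)>0$ in the notation of Lemma 5.

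For a full-rank state $\omega$, let $\omega_x\propto\exp(\log\omega+xX)$. Lemma 5 gives
$$\partial_x\operatorname{tr}(\omega_xX)=\operatorname{Var}_{\omega_x}(X)\ge0,\qquad\|\partial_x\omega_x\|_1\le2.$$
The variance is continuous in the state. So there is $c_0>0$ such that $\operatorname{tr}(\omega_xX)-\operatorname{tr}(\omega X)\ge c_0$ for all $\omega$ near $\rho$ and all $x\ge\eta(1-y)$.

Consequently, for small enough $\varepsilon>0$, if $\|\hat\rho_t-\rho\|_F\le\varepsilon$, $X_t=X$ and $\hat y_t=1$, then $\|\hat\rho_{t+1}-\rho\|_F>\varepsilon$. The event $\{X_t=X,\ \hat y_t=1\}$ has a fixed positive probability. With at least that probability, one of any two consecutive errors exceeds $\varepsilon$. ∎

The limit in part 1 is the guarantee that [YFT19] obtains using a decreasing schedule. For a rank-deficient mixed state, the rank-$r$ case of Theorem 1 shows that the estimate still concentrates on the correct support.

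### C. Tracking analysis for a drifting state

Call an adapted sequence of pure states *$(v,\beta)$-regular* on a window if it satisfies (1) there. The next theorem assumes nothing about the source before the window, and it allows impurity.

**Theorem 3.** *Suppose $\sigma_t$ is $(v,\beta)$-regular on a window and $\operatorname{Av}\{1-\operatorname{tr}\rho_t\sigma_t\}\le\varepsilon$. For every $\eta>0$, Algorithm 1 satisfies*
$$\operatorname{Av}\{1-F(\rho_t,\hat\rho_t)\}\le C\left[\mathcal R(K)+\varepsilon+\sqrt{\frac KT}+\frac{d\sqrt{Kt_0}}T\right].$$

*Proof.* Fix an integer $k\ge1$ and put $n_j=t_0+1+jk$. Let $P_t=\sigma_{n_0}$ for $t\le n_1$. For $j\ge1$ and $n_j\le t\le n_{j+1}$, let $P_t$ move at constant speed along a shortest geodesic from $\sigma_{n_{j-1}}$ to $\sigma_{n_j}$. The delay by one block makes $P_t$ adapted.

Using $\sin\vartheta\le\vartheta\le\frac\pi2\sin\vartheta$, the triangle inequality for angles, and (3), we get
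$$\operatorname{Av}\{b_t\}\le2\varepsilon+Cv^2k^{2\beta},\qquad\operatorname{Av}\{\|P_t-P_{t-1}\|_F^2\}\le Cv^2k^{2\beta-2}.$$
Also $1-F(\rho_t,\hat\rho_t)\le2\ell_t+2b_t$ by (3). Theorem 1 with $\Lambda=k$ therefore bounds the average infidelity by
$$C\left[\frac Kk+\varepsilon+v^2k^{2\beta}+\frac{k+d\sqrt{Kt_0}}T\right].$$
Choose $k=\lceil\min\{\sqrt{KT},(K/v^2)^{1/(2\beta+1)}\}\rceil$. ∎

The dependence on the drift cannot be improved. The following lower bound is proved in Appendix B.1.

**Theorem 4.** *Suppose $0<v^2\le d^2/N$, $\mathcal R(d^2/N)\le1$ and $T\ge4(d^2/(Nv^2))^{1/(2\beta+1)}$. For every two-outcome strategy there is a deterministic $(v,\beta)$-regular sequence $\rho_t$ with*
$$\operatorname{Av}\{1-F(\rho_t,\hat\rho_t)\}\ge c\,\mathcal R(d^2/N).$$

### D. The optimal constant for a diffusing state

Let $N=1$. Let $\mathcal L$ be the Laplace–Beltrami operator on pure states, with distance given by the Fubini–Study angle. We say that $\rho_t=|\psi_t\rangle\langle\psi_t|$ *diffuses at rate $\kappa$* if $\psi_1$ is Haar random and each step is an independent move with heat kernel $\exp\big(\frac{\kappa}{4(d-1)}\mathcal L\big)$. By (11) below, consecutive states have mean infidelity $\kappa+O(\kappa^2)$.

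We first bound what any strategy can achieve.

**Theorem 5.** *If $\rho_t$ diffuses at rate $\kappa>0$, then every two-outcome strategy satisfies, at every time $t$,*
$$\mathbb E\{1-F(\rho_t,\hat\rho_t)\}\ge\frac{(d-1)\sqrt\kappa}{1+4(d-1)\sqrt\kappa}.$$

*Proof.* Condition on the private randomness of the strategy. Let $\pi_t$ be the density of $\psi_t$ given the earlier outcomes. Put $J(\pi)=\int|\nabla\pi|^2/\pi$ and $J_t=\mathbb E\{J(\pi_t)\}$, so that $J_1=0$.

Let $f_+$ and $f_-=1-f_+$ be the outcome probabilities of the next measurement, as functions of $\psi$. After Bayes' rule, the expected value of $J$ is
$$\sum_\pm\int\frac{|\nabla(\pi_tf_\pm)|^2}{\pi_tf_\pm}=J(\pi_t)+\int\pi_t\,\frac{|\nabla f_+|^2}{f_+f_-}\le J(\pi_t)+4,$$
by (12).

By Lemma 6, diffusion then maps a value $J$ to at most $J/(1+\zeta J)$, where $\zeta=\kappa/(4(d-1)^2)$. This function is increasing and concave, so
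$$J_{t+1}\le\frac{J_t+4}{1+\zeta(J_t+4)}.$$
By induction, $J_t\le2/\sqrt\zeta=4(d-1)/\sqrt\kappa$.

Now let $f(\psi)=\langle\psi|\hat\rho_t|\psi\rangle$ and $\ell=1-\mathbb E\{f(\psi_t)\}$. By (11), integration by parts, Cauchy–Schwarz and (12),
$$4(d-1-d\ell)=-\mathbb E\{\mathcal Lf\}=\mathbb E\{\nabla f\cdot\nabla\log\pi_t\}\le2\sqrt{\ell J_t}.$$
If $\ell>\frac12$ the claim is immediate. Otherwise the left side is at least $4(d-1)(1-2\ell)\ge0$. Squaring gives
$$\ell\ge(d-1)\sqrt\kappa\,(1-2\ell)^2\ge(d-1)\sqrt\kappa\,(1-4\ell),$$
which is the claim. ∎

Algorithm 2 approaches this bound without knowing $\kappa$ and without a good starting point. The proof is in Appendix B.2.

**Theorem 6.** *There are universal constants $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $T\ge2$, and suppose that $\kappa_T:=\kappa+\log T/(\delta^2T)\le\delta^{11}$. If $\rho_t$ diffuses at rate $\kappa$, then Algorithm 2 satisfies*
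$$\operatorname{Av}\{1-|\langle\psi_t|\phi_t\rangle|^2\}\le(1+C\delta)\,(d-1)\sqrt{(1+1/d)\,\kappa_T}.$$

In particular, the optimal long-run infidelity is $(1+o(1))\,d\sqrt\kappa$ when $d\to\infty$ and $d\sqrt\kappa\to0$. In this regime, adaptive two-outcome measurements, unlimited computation and knowledge of $\kappa$ together give no leading-order advantage over Algorithm 2 with small $\delta$.

## V. Conclusion

On pure states, the spectrum of $\log\hat\rho_t$ controls the effective learning rate of MEG, and the update adjusts it to the drift. A single constant therefore serves for stationary, rotating and diffusing sources. Making this feedback explicit gives a linear-time tracker that is asymptotically optimal for diffusion.

Three limitations remain. Our upper bounds are time averages and do not control each individual step. Theorems 3 and 4 match for fixed $d$, $N$ and $\eta$, but for single shots they differ by a factor of order $d^{2\beta/(2\beta+1)}$. We have closed this gap only for diffusion, and only with Algorithm 2. Finally, Theorem 2 shows that a constant learning rate leaves an error floor on mixed states.

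## Appendix A: Auxiliary lemmas

For a state $\tau$ and Hermitian $Y$, put $\bar Y=Y-\operatorname{tr}(\tau Y)I$ and
$$\operatorname{Var}_\tau(Y)=\int_0^1\|\tau^{s/2}\bar Y\tau^{(1-s)/2}\|_F^2\,ds=\int_0^1\operatorname{tr}(\tau^sY\tau^{1-s}Y)\,ds-(\operatorname{tr}\tau Y)^2.$$
This is continuous in $\tau$, including at singular states. By Hölder's inequality it is at most $\|Y\|^2$.

**Lemma 5.** *For a smooth Hermitian family $H(x)$,*
$$(e^H)'=\int_0^1e^{sH}H'e^{(1-s)H}\,ds. \tag{10}$$
*If $H(x)\le0$, then $\|(e^H)''\|\le\|H'\|^2+\|H''\|$. For $q>0$, the first two derivatives of $q^{-1}\log\operatorname{tr}e^{qB}$ in direction $Y$ are $\operatorname{tr}(\tau Y)$ and $q\operatorname{Var}_\tau(Y)$, where $\tau=e^{qB}/\operatorname{tr}e^{qB}$.*

*Proof.* Equation (10) is Duhamel's formula. Differentiating it gives the same integral with $H''$ in place of $H'$, plus twice the integral of $e^{s_1H}H'e^{s_2H}H'e^{s_3H}$ over a simplex of area $\frac12$. When $H\le0$, all the exponentials are contractions, which proves the norm bound. The last claim follows from (10) by taking traces. ∎

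The pure states form a compact manifold of real dimension $n=2(d-1)$ with positive Ricci curvature. For Hermitian $Q$, the function $f(\psi)=\langle\psi|Q|\psi\rangle$ satisfies
$$\mathcal Lf=4(\operatorname{tr}Q-df),\qquad|\nabla f|^2=4(\langle\psi|Q^2|\psi\rangle-f^2). \tag{11}$$
Both identities follow by differentiating along the geodesics $\psi\cos x+\chi\sin x$, with $\chi$ in a real orthonormal basis of $\psi^\perp$. In particular,
$$0\le Q\le I\quad\Longrightarrow\quad|\nabla f|^2\le4f(1-f). \tag{12}$$
Thus the Fisher information matrix of a two-outcome measurement has trace at most $4$. For $Q>0$, we have $\langle\psi|Q^2|\psi\rangle\le f\operatorname{tr}Q$, and so
$$\mathcal L\log f=\frac{4\operatorname{tr}Q}f-\frac{4\langle\psi|Q^2|\psi\rangle}{f^2}-4(d-1)\ge-4(d-1). \tag{13}$$

**Lemma 6.** *A smooth density $\pi$ on pure states satisfies $J(e^{s\mathcal L}\pi)\le J(\pi)/(1+2sJ(\pi)/n)$.*

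*Proof.* Mixing with a vanishing amount of the uniform density does not increase $J$, so we may assume $\pi>0$. Let $\pi_s=e^{s\mathcal L}\pi$ and $h=\log\pi_s$. Bochner's formula gives the standard identity [BGL14]
$$\partial_sJ(\pi_s)=-2\int\pi_s\big(|\operatorname{Hess}h|^2+\operatorname{Ric}(\nabla h,\nabla h)\big).$$
Now $|\operatorname{Hess}h|^2\ge(\mathcal Lh)^2/n$ and $\int\pi_s\mathcal Lh=-J(\pi_s)$. Hence $\partial_sJ\le-2J^2/n$, and integration proves the claim. ∎

**Lemma 7 (van Trees inequality [GL95]).** *Let $\theta$ have a smooth density $\pi$ on a box in $\mathbb R^n$ that vanishes on the boundary. Suppose the data take finitely many values and have a smooth likelihood with Fisher information matrix $\mathsf I(\theta)$. Then every estimator satisfies*
$$\mathbb E\{|\hat\theta-\theta|^2\}\ge\frac{n^2}{\mathbb E\{\operatorname{tr}\mathsf I(\theta)\}+J(\pi)}.$$

## Appendix B: Additional proofs

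### 1. Proof of Theorem 4

Condition on the private randomness of the strategy. For $w$ in the unit ball of $\mathbb C^{d-1}\cong\mathbb R^n$, let $\rho(w)$ be the pure state with vector proportional to $(1,w)$. Lagrange's identity gives
$$1-\operatorname{tr}\rho(w)\rho(w')=\frac{|w-w'|^2+|w\wedge w'|^2}{(1+|w|^2)(1+|w'|^2)}\in\big[\tfrac14|w-w'|^2,\ |w-w'|^2\big]. \tag{14}$$
Given an estimate $\hat\rho$, let $\hat w$ minimize $\|\hat\rho-\rho(\hat w)\|_F$ over the ball. By the triangle inequality, (3) and (14),
$$1-\operatorname{tr}\hat\rho\rho(w)\ge|\hat w-w|^2/16.$$

Put $R=\mathcal R(d^2/N)$ and $k_*=(d^2/(Nv^2))^{1/(2\beta+1)}\ge1$. Then $R=v^2k_*^{2\beta}=d^2/(Nk_*)$. Let $k=\lceil k_*\rceil$ and $u=\sqrt R/2$.

Divide time into blocks of length $2k$. At position $i\in\{1,\dots,2k\}$ of block $j$, set
$$w_t=h_i\theta_j,\qquad h_i=\min\{i,2k-i\}/k.$$
The vectors $\theta_j$ are independent. Their coordinates are independent, with the cosine-squared density on $[-u/\sqrt n,u/\sqrt n]$. Thus $|\theta_j|\le u$, and the prior has $J=\pi^2n^2/u^2$. Moreover,
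$$|w_t-w_s|\le u\min\{2,|t-s|/k\}\le v|t-s|^\beta,$$
so every realization of $\rho_t=\rho(w_t)$ is $(v,\beta)$-regular.

Given the other vectors, only the $2kN$ measurements in block $j$ carry information about $\theta_j$. By (12), (14) and the chain rule for Fisher information, the total trace is at most $8kN$. Since $n\ge d$, Lemma 7 shows that every estimator of $\theta_j$ has mean squared error at least
$$\frac{n^2}{8kN+\pi^2n^2/u^2}\ge cR.$$
Apply this to $\hat w_t/h_i$ at the positions with $h_i\ge\frac12$. These make up at least half of each block, and complete blocks cover at least half of the horizon. So the average infidelity under the prior is at least $cR$, with a smaller $c$. Some realization of the path has at least this error. ∎

### 2. Proof of Theorem 6

The notation in this proof is local. Put $g=d/(d^2-1)$ and $\nu=2\sqrt{(1+1/d)\kappa_T}$. For small $\delta_0$, we have $T^{-1/2}\le\nu\le\delta^5$. For a number $\theta\in[\frac32,2]$ to be chosen later, define
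$$V(\psi,\phi,\lambda)=\log\Big(|\langle\psi|\phi\rangle|^2+\frac\delta\lambda\Big)+\frac{\theta\log\lambda-\nu\lambda}{\delta}.$$
We update $\phi$, then $\lambda$, then $\psi$, and bound the expected change in $V$ at each stage.

Condition on $\mathcal F_t$ and drop the index. Let
$$a=1/\lambda\le\delta^5,\qquad\epsilon=\delta a,\qquad\ell=1-|\langle\psi|\phi\rangle|^2,$$
$$Q=\rho+\epsilon I,\qquad m=\langle\phi|Q|\phi\rangle=1-\ell+\epsilon.$$
Call a term *negligible* if its modulus is at most $C\delta(a^2+a\ell/d)$. We will use two facts:
$$a/\sqrt m\le\delta^2,\qquad\text{and}\qquad a^3/(dm^{3/2})\ \text{ is negligible.} \tag{15}$$
The first follows from $m\ge\delta a$. The second is clear when $m\ge\frac12$. Otherwise $\ell\ge\frac12$, and the term is at most $(a/d)\,a^{1/2}\delta^{-3/2}\le\delta a/d$.

**Step 1: updating $\phi$.** Let $\phi'$ be the new vector and $m'=\langle\phi'|Q|\phi'\rangle$. Then
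$$\frac{m'}m=\frac{1+2au+a^2w}{1+2as+a^2},\qquad u=\frac{\operatorname{Re}\langle\phi|QS|\phi\rangle}m,\qquad w=\frac{\langle\phi|SQS|\phi\rangle}m.$$
Here $u^2\le w\le2/m$, so $a\sqrt w$ is small by (15). Expanding the logarithms gives
$$\log\frac{m'}m=2a(u-s)+a^2(w-2u^2)-a^2(1-2s^2)+O\big(a^3(1+w^{3/2})\big).$$

By (2), $\mathbb E_t\{S\}=(d\rho-I)/(d^2-1)$, and
$$\mathbb E_t\{s\}=\frac1{d+1}-g\ell,\qquad\mathbb E_t\{s^2\}=\frac1{d+1},\qquad\mathbb E_t\{u-s\}=g\ell\Big(1-\frac\epsilon m\Big),$$
$$\mathbb E_t\{w\}=\frac{d(1+d\epsilon)/m-1}{d^2-1}\le2+\frac2{dm}.$$
The last bound, together with $w\le2/m$ and (15), shows that the cubic remainder has negligible expectation.

To compute $\mathbb E_t\{u^2\}$, write $u=\operatorname{tr}(SH)$ with $H=(Q|\phi\rangle\langle\phi|+|\phi\rangle\langle\phi|Q)/(2m)$. Then $\operatorname{tr}H=1$ and
$$2\operatorname{tr}H^2=1+\frac{\langle\phi|Q^2|\phi\rangle}{m^2},\qquad\langle\phi|Q^2|\phi\rangle=(1+2\epsilon)m-\epsilon(1+\epsilon).$$
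Using (2) again,
$$\mathbb E_t\{w-2u^2\}=-\frac1{d+1}+g\left(\frac{(d-2)\epsilon}m+\frac{\epsilon(1+\epsilon)}{m^2}\right)\ge-\frac1{d+1}+\frac{g\epsilon}{m^2}.$$
Up to negligible terms, we obtain
$$\mathbb E_t\Big\{\log\frac{m'}m\Big\}\ge g\left[2a\ell-(d-1)a^2+\epsilon\Big(\frac{a^2}{m^2}-\frac{2a\ell}m\Big)\right]\ge g\big[2a\ell-(d-1)a^2\big]-g\epsilon\ell^2.$$
The final term is negligible too.

**Step 2: updating $\lambda$.** Before the maximum is taken, the increment is $\xi=\delta\big(s+\frac{da-1}{d+1}\big)$. It satisfies
$$|\xi|\le2\delta,\qquad\mathbb E_t\{\xi\}=\delta g\big((d-1)a-\ell\big),\qquad\mathbb E_t\{\xi^2\}\le C\delta^2(d^{-1}+a^2).$$
Up to a negligible term, the second summand of $V$ therefore changes in expectation by
$$g(\theta a-\nu)\big((d-1)a-\ell\big).$$

The first summand is convex in $\lambda$, so it changes by at least $-a\xi\epsilon/m'$. With $m$ in place of $m'$, this has expectation at least $-\delta a^2$. Since $|m/m'-1|\le Ca(1+\sqrt w)$, Cauchy–Schwarz bounds the expected error of that replacement by
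$$C\delta a^2\,\frac\epsilon m\big(1+(dm)^{-1/2}\big)\big(d^{-1/2}+a\big)\le C\delta a^2+\frac{Ca^3}{dm^{3/2}}.$$
This is negligible by (15).

Taking the maximum with $\delta^{-5}$ cannot decrease $V$. Indeed, for $\lambda\le\delta^{-5}\le1/\nu$ and $\delta\le\frac12$,
$$\partial_\lambda V\ge\frac{\theta-1}{\delta\lambda}-\frac1\lambda\ge0.$$

**Step 3: moving $\psi$.** Apply (13) to the positive definite matrix $|\phi_{t+1}\rangle\langle\phi_{t+1}|+(\delta/\lambda_{t+1})I$. It shows that diffusion lowers $V$ by at most $\kappa$ in expectation.

**Step 4: summation.** Write $V_t=V(\psi_t,\phi_t,\lambda_t)$. We have $g\ge1/d$ and $g(d-1)\ge\frac23$. So there is a universal constant $C_0$, independent of $\theta$, such that
$$\mathbb E_t\{V_{t+1}-V_t\}\ge g\Big[(2-C_0\delta)a\ell-(1+C_0\delta)(d-1)a^2+(\theta a-\nu)\big((d-1)a-\ell\big)\Big]-\kappa.$$
Choose $\theta=2-C_0\delta$, so that the terms in $a\ell$ cancel. Minimizing the remaining quadratic in $a$ gives
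$$\mathbb E_t\{V_{t+1}-V_t\}\ge g\left[\nu\ell-\frac{(d-1)\nu^2}{4(1-2C_0\delta)}\right]-\kappa.$$

At the endpoints,
$$V_1\ge6\log\delta-\frac1\delta,\qquad V_{T+1}\le\log2+\frac2\delta\log\frac2\nu.$$
Hence $V_{T+1}-V_1\le\delta^{-2}\log T$ for small $\delta_0$. Averaging over $t$ yields
$$\operatorname{Av}\{\ell_t\}\le\frac{(d-1)\nu}{4(1-2C_0\delta)}+\frac{\kappa_T}{g\nu}.$$
Both $(d-1)\nu/4$ and $\kappa_T/(g\nu)$ equal $\frac12(d-1)\sqrt{(1+1/d)\kappa_T}$. This proves the theorem. ∎

## Appendix C: Comparison with online projected gradient descent

Projected gradient descent (PGD) uses the update
$$\hat\rho_{t+1}=\Pi\big(\hat\rho_t+2\eta_t(\hat y_t-\operatorname{tr}\hat\rho_tX_t)X_t\big),$$
where $\Pi$ is the Frobenius projection onto the set of states. In [YFT19], suitably tuned PGD behaved much like MEG in simulations. The two methods differ once the drift is unknown.

**Proposition 1.** *Fix any deterministic learning rates $\eta_t\ge0$. Suppose the average infidelity of PGD tends to zero for some fixed pure state. Then for every $v\in(0,1]$, its average infidelity on the path $\psi_t=\cos(vt)|0\rangle+\sin(vt)|1\rangle$ has lower limit at least $\frac12$.*

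*Proof.* Let $\rho=|\psi\rangle\langle\psi|$ be the fixed state. Choose a Pauli operator $X$ for which $\psi$ is not an eigenvector. For $x>0$ we have $\Pi(\rho+xX)\ne\rho$, because $\rho$ does not maximize $\operatorname{tr}(\omega X)$ over states $\omega$.

Projections are firmly nonexpansive. Hence $\operatorname{tr}(X\,\Pi(\omega+xX))$ is continuous in $\omega$ and nondecreasing in $x$. At $\omega=\rho$, it is strictly larger for $x>0$ than for $x=0$.

Fix $\eta_0>0$. As in the proof of Theorem 2, there is $\varepsilon>0$ such that whenever $\eta_t\ge\eta_0$, one of $\hat\rho_t,\hat\rho_{t+1}$ is $\varepsilon$-far from $\rho$ with probability bounded below. By the hypothesis, such times have density zero.

For any source, $\|\hat\rho_{t+1}-\hat\rho_t\|_F\le\min\{\sqrt2,4\sqrt d\,\eta_t\}$. Since $\eta_0$ was arbitrary, the estimate moves a total distance $o(T)$ in $T$ steps.

On the rotating path, $\rho_t$ is $\frac12(|0\rangle\langle0|+|1\rangle\langle1|)$ plus an oscillating term with bounded partial sums. Summation by parts gives $\sum_{t\le T}\operatorname{tr}(\rho_t\hat\rho_t)\le T/2+o(T)$. ∎

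By Theorems 2 and 3, MEG with any one constant learning rate has long-run infidelity $0$ on the fixed state and $O((Kv)^{2/3})$ on the rotating one.

## References

[ALL19] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[BGL14] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BW19] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[CHL+24] X. Chen, E. Hazan, T. Li, Z. Lu, X. Wang, and R. Yang. Adaptive online learning of quantum states. *Quantum*, 8, 2024. arXiv:2206.00220.

[FB17] N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate O(1/n). *COLT*, 2017. arXiv:1702.06429.

[GCC16] C. Granade, J. Combes, and D. G. Cory. Practical Bayesian tomography. *New J. Phys.*, 18:033024, 2016.

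[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[GM00] R. D. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 61:042312, 2000.

[Kho26] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

[KY95] H. J. Kushner and J. Yang. Analysis of adaptive step-size SA algorithms for parameter tracking. *IEEE Trans. Automat. Control*, 40:1403–1410, 1995.

[Oja82] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 15:267–273, 1982.

[PJ92] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

[RYTR22] M. Rambach, A. Youssry, M. Tomamichel, and J. Romero. Efficient quantum state tracking in noisy environments. arXiv:2205.06389, 2022.

[TMN98] P. Tichavský, C. H. Muravchik, and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Process.*, 46:1386–1396, 1998.

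[TRW05] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, 6:995–1018, 2005.

[Vil00] C. Villani. A short proof of the "concavity of entropy power". *IEEE Trans. Inf. Theory*, 46:1695–1696, 2000.

[YFT19] A. Youssry, C. Ferrie, and M. Tomamichel. Efficient online quantum state estimation using a matrix-exponentiated gradient method. *New J. Phys.*, 21:033006, 2019. arXiv:1807.01852.
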